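# A SHORT PROOF OF LINEAR-TIME APPROXIMABILITY FOR MAXIMIZING THE SUM OF A GENERALIZED RAYLEIGH QUOTIENT AND A QUADRATIC FORM ON THE UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xia proved that the maximum of $x^TBx/x^TWx+x^TDx$ on the unit sphere, with $W$ positive definite, can be approximated with high probability in time linear in the number $N$ of nonzero input entries. We give a short proof of this theorem by means of a different algorithm. Apart from the standard guarantee for the Lanczos method, the proof consists of one algebraic identity and one bisection. Given the same Lipschitz bound $L$ that Wang and Xia use, the algorithm reaches additive accuracy $\epsilon\in(0,L)$ in time $O(NL/\epsilon)$, up to logarithmic factors. The earlier bound grows like $\epsilon^{-7/2}$. No eigenvalue gap of $W$ is needed. The algorithm also returns an $\epsilon$-optimal vector, whose recovery in linear time was left open.

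**Key words.** fractional programming, Rayleigh quotient, bisection, Lanczos method, linear-time algorithm

**AMS subject classifications.** 90C26, 90C32, 90C20

## 1. Introduction

This paper concerns the following problem, introduced by Zhang [12, 13]:

$$
\text{(P)}\qquad \max_{x\in S}\ f(x)=\frac{x^TBx}{x^TWx}+x^TDx,\qquad S:=\{x\in\mathbb R^n:\ \|x\|=1\}.
$$

Here $B$, $W$, and $D$ are real symmetric matrices, and $W$ is positive definite. After a change of variables, (P) covers the maximization of a sum of two generalized Rayleigh quotients. It arises in sparse Fisher discriminant analysis and multiuser MIMO systems [12], and in total least squares with several data sources [1].

Problem (P) can have local maximizers that are not global. Zhang [12] showed that every global maximizer is a leading eigenvector of a matrix that depends on the maximizer itself. This necessary condition underlies the iteration in [13]. Nguyen, Sheu, and Xia [4] reduced (P) to a one-parameter family of semidefinite programs (SDPs). SDP-based methods with global guarantees followed in [8, 9]. More recently, Friml and Václavek [1] proposed a homotopy method whose global convergence is conditional.

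Wang and Xia [7] proved that the optimal value of (P) can be approximated in *linear time*. This means time proportional to the number $N$ of nonzero entries of $B$, $W$, and $D$, up to a factor $\log n$, when the accuracy, the failure probability, and the spectral parameters are fixed. We know of no other proof of their theorem. Their argument uses an extended S-lemma, bounds on Lagrange multipliers, an overestimator obtained from linear programming duality, a branch-and-bound analysis, and a perturbation that creates eigenvalue gaps in $W$.

We prove the theorem without these ingredients. Let $\lambda_1$ and $\lambda_n$ be the smallest and largest eigenvalues of $W$. As in [7, (5.24)], the algorithm is given a number

$$
L\ \ge\ \frac{2\|B\|(\lambda_1+\lambda_n)}{\lambda_1^2}+2\|D\|. \tag{1.1}
$$

For $\epsilon\in(0,L)$ and $\delta\in(0,1)$, we show that an $\epsilon$-optimal solution of (P) can be found with probability at least $1-\delta$ in time

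$$
O\!\left(N\,\frac{L}{\epsilon}\,\log\frac{2L}{\epsilon}\,\log\frac{nL}{\delta\epsilon}\right). \tag{1.2}
$$

This improves the bound of [7, Corollary 5.1]. Since the output is a vector, it also answers the recovery question in [7, Remark 5.1]. Our algorithm differs from the branch-and-bound method of [7], and we compare only worst-case bounds. The only result that our proof takes from the literature is the Lanczos estimate of [3], on which [7] also relies.

Several of the ideas have earlier sources. We work with the matrix $D+\mu I+\nu(B-\mu W)$, which is the Lagrangian matrix of [4, 8]. For suitable $\mu$ and $\nu$, it is also Zhang's matrix [12] up to a shift and a scaling. Bisection that keeps an approximate eigenvector at each end of the interval was used by Hazan and Koren [2] for the trust-region subproblem. They merge the two vectors through an SDP relaxation, the minimax theorem, and the rank-one decomposition of Sturm and Zhang [6]. Our merging step solves a scalar quadratic equation, as in [6]. We justify it by a quantitative form of the connectedness argument behind Yuan's lemma [11]; see also [5].

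The step that appears to be new is to tie the multiplier to $\mu$ by setting $\nu=t-\mu$, and then to bisect on $\mu$. All parameters then stay in fixed bounded intervals. Moreover, an error in $t$ causes only a quadratic loss, so $O(\epsilon^{-1/2})$ values of $t$ suffice. For a related total least squares problem, a count of this order was obtained in [10] under an assumption that ensures differentiability.

Section 2 recalls the result of [7], for comparison only. Section 3 contains the identity and the bisection. Section 4 presents the algorithm and proves (1.2).

We assume $n\ge2$ and write $v(\cdot)$ for the optimal value of a problem. A feasible point is *$\epsilon$-optimal* if its objective value is within $\epsilon$ of the optimal value. Norms are Euclidean for vectors and spectral for matrices, and $A\preceq C$ means that $C-A$ is positive semidefinite. We call $u\in S$ an *$\eta$-leading vector* of a symmetric matrix $A$ if $u^TAu\ge\lambda_{\max}(A)-\eta$. Time is measured in real arithmetic operations, including square roots. Since $W$ is positive definite, $N\ge n$.

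## 2. The existing branch-and-bound approach

Wang and Xia [7] fix the denominator and consider

$$
(\mathrm P_\alpha)\qquad \max_{\alpha\in[\lambda_1,\lambda_n]}\ \mathcal G(\alpha),\qquad \mathcal G(\alpha):=\max\{f(x):\ x\in S,\ x^TWx=\alpha\}.
$$

Clearly $v(\mathrm P_\alpha)=v(\mathrm P)$. For $n\ge3$, they evaluate $\mathcal G(\alpha)$ by strong duality. Their bound on the multiplier blows up as $\alpha$ approaches $\lambda_1$ or $\lambda_n$. They therefore treat the two ends separately, assuming that each extreme eigenvalue of $W$ is simple and at distance at least $\epsilon_1>0$ from the rest of the spectrum. Their appendix enforces this assumption by perturbing $W$.

Their main result [7, Corollary 5.1] is that branch and bound finds an $\epsilon$-optimal solution of $(\mathrm P_\alpha)$, with probability at least $1-\delta$, in time

$$
O\!\left(N\sqrt\rho\,\log\frac n\delta\left(\frac1{\sqrt{\epsilon_2}}+\frac{U\lambda_n^2(\lambda_n-\lambda_1)}{\lambda_1^2\,\epsilon_2\,\epsilon^{3/2}}\,\ell\right)\right),\qquad \epsilon_2=\frac{\epsilon_1\epsilon^2}{2L^2}. \tag{2.1}
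$$

Here $\rho$ bounds the norms of the matrices passed to the Lanczos method, and $U$ is an explicit constant satisfying $|f|\le U$ on $S$. The logarithmic factor $\ell$ bounds the number of bisection steps in one evaluation of $\mathcal G$.

## 3. A two-parameter eigenvalue reformulation

We first treat data that satisfy, for a known number $K\ge1$,

$$
\|B\|\le1,\qquad I\preceq W\preceq KI,\qquad \|D\|\le K. \tag{3.1}
$$

This is only a choice of scale, as subsection 4.2 shows. For $x\in S$, put

$$
w(x):=x^TWx\in[1,K],\qquad r(x):=\frac{x^TBx}{x^TWx}\in[-1,1].
$$

For $t\in[-1,2]$ and $\mu\in[-1,1]$, define

$$
A_t(\mu):=D+\mu I+(t-\mu)(B-\mu W).
$$

Since $|t-\mu|\le3$ and $\|B-\mu W\|\le2K$, we have

$$
\|A_t(\mu)\|\le8K,\qquad \Big\|\frac{d}{d\mu}A_t(\mu)\Big\|=\|I-(B-\mu W)-(t-\mu)W\|\le6K. \tag{3.2}
$$

Substituting $x^T(B-\mu W)x=w(x)(r(x)-\mu)$ and $x^TDx=f(x)-r(x)$ gives the identity on which the proof rests:

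$$
x^TA_t(\mu)x=f(x)+w(x)\,\big(r(x)-\mu\big)\Big(t-\mu-\frac1{w(x)}\Big)\qquad\forall x\in S. \tag{3.3}
$$

Its first consequence is that, for a well-chosen $t$, the largest eigenvalue is at least $v(\mathrm P)$ for every $\mu$.

**LEMMA 3.1.** *Under* (3.1), *there is a $t^*\in[-1,2]$ such that*

$$
\lambda_{\max}(A_t(\mu))\ge v(\mathrm P)-\frac K4(t-t^*)^2\qquad\forall t\in[-1,2],\ \mu\in[-1,1].
$$

*Proof.* Let $x^*$ solve (P), and set $t^*:=r(x^*)+1/w(x^*)\in[-1,2]$. The numbers $p:=r(x^*)-\mu$ and $q:=t-\mu-1/w(x^*)$ satisfy $p-q=t^*-t$. By (3.3) and the inequality $pq\ge-(p-q)^2/4$,

$$
\lambda_{\max}(A_t(\mu))\ge f(x^*)+w(x^*)\,pq\ge v(\mathrm P)-\frac K4(t-t^*)^2.\qquad\blacksquare
$$

The second consequence of (3.3) is that $x^TA_t(\mu)x=f(x)$ whenever $\mu=r(x)$. We therefore look for a vector $x$ that is nearly leading for $A_t(r(x))$. This is a scalar fixed-point problem, and bisection solves it. Below, $u_c$ denotes an $\eta$-leading vector of $A_t(c)$, which is computed once and then kept.

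**Bisection algorithm.** The input is $t\in[-1,2]$ and $\eta\in(0,K)$.

1. Set $a=-1$ and $b=1$. Compute $u_a$ and $u_b$.
2. While $b-a>\eta/(6K)$, do the following. Put $c=(a+b)/2$ and compute $u_c$. If $r(u_c)\ge c$, set $a=c$; otherwise set $b=c$.
3. If $r(u_a)\le b$, return $x=u_a$.
4. Otherwise, choose the sign of $u_b$ so that $u_a^Tu_b\ge0$. Find $\theta\in[0,1]$ such that $y=(1-\theta)u_a+\theta u_b$ satisfies $y^T(B-bW)y=0$. Return $x=y/\|y\|$.

**LEMMA 3.2.** *Under* (3.1), *the bisection algorithm computes $2+\lceil\log_2(12K/\eta)\rceil$ vectors $u_c$ and returns an $x\in S$ with*

$$
f(x)\ge\lambda_{\max}\big(A_t(r(x))\big)-6\eta.
$$

*Proof.* The count follows because step 2 halves an interval of initial length 2. The inequalities

$$
r(u_a)\ge a,\qquad r(u_b)\le b
$$

hold after step 1 because $|r|\le1$, and step 2 preserves them.

If step 4 is reached, then $y^T(B-bW)y$ is positive at $\theta=0$ and nonpositive at $\theta=1$. Hence the required $\theta$ exists, and it is found by solving an equation of degree at most two. Moreover,

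$$
\|y\|^2\ge(1-\theta)^2+\theta^2\ge\tfrac12,
$$

and the output has $r(x)=b$. Thus $\mu:=r(x)$ lies in $[a,b]$, whether $x$ comes from step 3 or from step 4.

Let $Q:=\lambda_{\max}(A_t(\mu))I-A_t(\mu)$, which is positive semidefinite. For $c\in\{a,b\}$, (3.2) gives

$$
\|A_t(\mu)-A_t(c)\|\le6K(b-a)\le\eta.
$$

Replacing $A_t(c)$ by $A_t(\mu)$ therefore changes the largest eigenvalue by at most $\eta$, and likewise the value of the quadratic form at $u_c$. Since $u_c$ is $\eta$-leading for $A_t(c)$, it follows that

$$
u_a^TQu_a\le3\eta,\qquad u_b^TQu_b\le3\eta.
$$

In step 4, convexity of $z\mapsto z^TQz$ gives $y^TQy\le3\eta$, and we have $\|y\|^2\ge1/2$. So $x^TQx\le6\eta$ in both cases. Finally, (3.3) with $\mu=r(x)$ yields

$$
f(x)=x^TA_t(\mu)x=\lambda_{\max}(A_t(\mu))-x^TQx\ge\lambda_{\max}(A_t(\mu))-6\eta.\qquad\blacksquare
$$

*Remark* 3.1. Take $t=t^*$ in Lemma 3.1, and let $\eta\to0$ in Lemma 3.2 for each $t$. This shows that, under (3.1),

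$$
v(\mathrm P)=\max_{t\in[-1,2]}\ \min_{\mu\in[-1,1]}\ \lambda_{\max}(A_t(\mu)).
$$

## 4. A linear-time algorithm

### 4.1. The grid algorithm

The number $t^*$ is unknown, so we try equally spaced values of $t$.

**Grid algorithm.** The input is data satisfying (3.1) and a tolerance $\epsilon\in(0,K)$.

1. Set $m=\lceil\sqrt{K/\epsilon}\,\rceil$ and $\eta=\epsilon/8$.
2. For $j=-m,\dots,2m$, run the bisection algorithm with $t=j/m$, and call its output $x_j$.
3. Return a vector $\widehat x$ with the largest value of $f$ among the $x_j$.

**THEOREM 4.1.** *Suppose that* (3.1) *holds and $\epsilon\in(0,K)$. The grid algorithm returns an $\epsilon$-optimal solution of* (P). *The number of $\eta$-leading vectors that it computes is*

$$
J=(3m+1)\big(2+\lceil\log_2(96K/\epsilon)\rceil\big).
$$

*Proof.* The count follows from Lemma 3.2. Some index $j$ satisfies $|j/m-t^*|\le1/(2m)$. For this index, Lemmas 3.1 and 3.2 give

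$$
f(\widehat x)\ge f(x_j)\ge v(\mathrm P)-\frac{K}{16m^2}-6\eta\ge v(\mathrm P)-\frac{\epsilon}{16}-\frac{3\epsilon}{4}>v(\mathrm P)-\epsilon.\qquad\blacksquare
$$

### 4.2. Complexity analysis

It remains to scale the data and to compute the leading vectors. Both tasks use the following standard result.

**THEOREM 4.2** (Kuczyński and Woźniakowski [3, Theorem 4.2]; see also [2]). *Let $M$ be an $n\times n$ positive semidefinite matrix that can be multiplied by a vector in time $O(N)$, where $N\ge n$. Let $\tau,\delta\in(0,1)$. In time $O(N\tau^{-1/2}\log(n/\delta))$, the Lanczos method with a random start produces a vector $u\in S$ that satisfies*

$$
u^TMu\ge(1-\tau)\lambda_{\max}(M)
$$

*with probability at least $1-\delta$.*

The statement in [3] is for positive definite matrices. The semidefinite case follows by letting $s\downarrow0$ in $M+sI$, which has the same Krylov spaces as $M$.

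We can now prove the main theorem. It does not assume (3.1).

**THEOREM 4.3.** *Let $B$, $W$, and $D$ be symmetric, with $W$ positive definite and with at most $N$ nonzero entries in total. Given $L$ satisfying* (1.1), *$\epsilon\in(0,L)$, and $\delta\in(0,1)$, a randomized algorithm finds, with probability at least $1-\delta$ and in time*

$$
O\!\left(N\,\frac{L}{\epsilon}\,\log\frac{2L}{\epsilon}\,\log\frac{nL}{\delta\epsilon}\right),
$$

*an $\epsilon$-optimal solution $\widehat x$ of* (P) *and an $\epsilon$-optimal solution $\widehat\alpha=\widehat x^TW\widehat x$ of $(\mathrm P_\alpha)$.*

*Proof.* Since $\mathcal G(\widehat\alpha)\ge f(\widehat x)$, it suffices to find $\widehat x$. If $B=0$, apply Theorem 4.2 once to $D+LI$ with $\tau=\epsilon/(2L)$. Assume from now on that $B\ne0$.

*Scaling.* Apply Theorem 4.2 to $B^2$ and to $W$, each time with $\tau=1/2$ and failure probability $\delta/4$. A product with $B^2$ is computed as two products with $B$. Call the outputs $u$ and $u'$, and put $\beta:=2\|Bu\|$ and $\omega:=2u'^TWu'$. If both runs succeed, then

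$$
\|B\|\le\beta\le2\|B\|,\qquad \lambda_n\le\omega\le2\lambda_n.
$$

Let $\sigma:=\sqrt{\beta\omega/(2L)}$. By (1.1), we have $\sigma^2\le2\|B\|\lambda_n/L\le\lambda_1^2$ and $\|D\|\le L$. Hence the matrices

$$
B/\beta,\qquad W/\sigma,\qquad \sigma D/\beta
$$

satisfy (3.1) with $K:=\omega/\sigma=2L\sigma/\beta$. Their objective function is $(\sigma/\beta)f$.

Run the grid algorithm on these matrices with tolerance $\epsilon':=\sigma\epsilon/\beta$, so that $K/\epsilon'=2L/\epsilon>1$. By Theorem 4.1, its output is $\epsilon$-optimal for the original problem, and

$$
J=O\big(\sqrt{L/\epsilon}\,\log(2L/\epsilon)\big).
$$

*Cost.* By (3.2), the matrix $M=A_t(c)+8KI$ satisfies $0\preceq M\preceq16KI$. Theorem 4.2 with

$$
\tau=\frac{\eta}{16K}=\frac{\epsilon}{256L}
$$

therefore yields an $\eta$-leading vector of $A_t(c)$. Give each of the $J$ runs a fresh random start and failure probability $\delta/(2J)$. By the union bound, these runs and the two scaling runs all succeed with probability at least $1-\delta$.

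Each run takes time $O(N\sqrt{L/\epsilon}\,\log(2nJ/\delta))$, and all other work takes time $O(N)$ per run. Multiplying by $J$ gives the stated bound. $\blacksquare$

The restriction $\epsilon<L$ loses nothing. By (1.1), $|f|\le L/2$ on $S$, so every unit vector is $\epsilon$-optimal when $\epsilon\ge L$.

*Remark* 4.1. Theorem 4.3 implies the bound (2.1), including its dependence on the data. Since $\epsilon_1\le\lambda_n-\lambda_1$ and $\lambda_1\le\lambda_n$, the expression in (2.1) is at least

$$
N\Big(\frac L\epsilon\Big)^2\log\frac n\delta\ \cdot\ \sqrt{\frac\rho\epsilon}\ \cdot\ \ell\ \cdot\ \frac{2U}{\epsilon}.
$$

The factors $\sqrt{\rho/\epsilon}$ and $\ell$ count Lanczos steps and bisection steps, so they are understood to be at least 1. Also $2U/\epsilon\ge1$, unless every unit vector is already $\epsilon$-optimal. On the other hand, (1.2) is $O(N(L/\epsilon)^2\log(n/\delta))$, because $\log^2(2s)=O(s)$ for $s\ge1$. For fixed data, the dependence on the accuracy improves from $\epsilon^{-7/2}$ to $\epsilon^{-1}$, up to logarithmic factors.

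## REFERENCES

[1] D. Friml and P. Václavek, *Probability-one optimization of generalized Rayleigh quotient sum for multi-source generalized total least-squares*, preprint, arXiv:2506.09573, 2025.

[2] E. Hazan and T. Koren, *A linear-time algorithm for trust region problems*, Math. Program., 158 (2016), pp. 363–381.

[3] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.

[4] V. B. Nguyen, R. L. Sheu, and Y. Xia, *Maximizing the sum of a generalized Rayleigh quotient and another Rayleigh quotient on the unit sphere via semidefinite programming*, J. Global Optim., 64 (2016), pp. 399–416.

[5] I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Rev., 49 (2007), pp. 371–418.

[6] J. F. Sturm and S. Zhang, *On cones of nonnegative quadratic functions*, Math. Oper. Res., 28 (2003), pp. 246–267.

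[7] L.-F. Wang and Y. Xia, *A linear-time algorithm for globally maximizing the sum of a generalized Rayleigh quotient and a quadratic form on the unit sphere*, SIAM J. Optim., 29 (2019), pp. 1844–1869.

[8] X. H. Wang, L. F. Wang, and Y. Xia, *An efficient global optimization algorithm for maximizing the sum of two generalized Rayleigh quotients*, Comput. Appl. Math., 37 (2018), pp. 4412–4422.

[9] Y. Xia, L. F. Wang, and S. Wang, *Minimizing the sum of linear fractional functions over the cone of positive semidefinite matrices: Approximation and applications*, Oper. Res. Lett., 46 (2018), pp. 76–80.

[10] Y. Xia, L. F. Wang, and M. Yang, *A fast algorithm for globally solving Tikhonov regularized total least squares problem*, preprint, arXiv:1810.11972, 2018.

[11] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Program., 47 (1990), pp. 53–63.

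[12] L. H. Zhang, *On optimizing the sum of the Rayleigh quotient and the generalized Rayleigh quotient on the unit sphere*, Comput. Optim. Appl., 54 (2013), pp. 111–139.

[13] L. H. Zhang, *On a self-consistent-field-like iteration for maximizing the sum of the Rayleigh quotients*, J. Comput. Appl. Math., 257 (2014), pp. 14–28.
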